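# Hybrid Split and Federated Learning with Limited Memory: A Square-Root Trade-off for Linear Methods on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid split and federated learning (HSFL), a base station selects $K$ of $N$ users uniformly at random in each round. Each selected user computes one stochastic gradient, and $K_S$ of them do so sequentially. For smooth, strongly convex losses, Liu, Deng and Mahmoodi gave an $O(1/T)$ error bound after $T$ rounds, with a constant that depends on data heterogeneity and on a uniform gradient bound. We remove both quantities and study the role of the number $m$ of model-sized vectors stored between rounds. For equally weighted users, condition number $\kappa$, exact gradients, $32\le m\le N$ and $1\le K_S\le\sqrt N$, our algorithm needs $\tilde O\big(\frac NK(1+\sqrt{\kappa/m})+\sqrt{\kappa/K_S}\big)$ rounds. We give the corresponding bound for every level of gradient noise. If also $K\le N/2$ and $\kappa\ge256$, these bounds are optimal up to logarithmic factors, under unrestricted heterogeneity and dimension, among methods that form linear combinations of the gradients they receive. In this class, split training can improve the worst-case round complexity by more than logarithmic factors only if $m>(N/K)^2$.**

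***Index Terms*—Federated learning (FL), split learning (SL), partial participation, memory, variance reduction, lower bounds.**

## I. INTRODUCTION

A base station (BS) in a wireless network can serve only some of its users (UEs) in each training round. In federated learning (FL), the selected UEs work in parallel. In split learning (SL), they work with the BS one after another. The HSFL algorithm of Liu, Deng and Mahmoodi [1] uses both modes in the same round.

Building on [2], Theorem 1 of [1] bounds the expected error after $T$ rounds by a quantity of order $\kappa W/(\mu T)$, plus an initialization term. Here $\mu$ is the strong convexity parameter. The constant $W$ contains the gradient variance, a heterogeneity measure $\Phi$ and a uniform gradient bound $G^2$. The authors infer that additional split UEs speed up training. Later analyses of split federated learning [3] and sequential FL [4] also have heterogeneity terms that decay polynomially in $T$.

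Three techniques are known to remove such terms.

- The first stores one vector per UE, as in SAGA [5], SCAFFOLD [6] and FedVARP [7]. Its accelerated form [8] needs $\tilde O(N+\sqrt{N\kappa})$ exact gradients. The table can be made smaller when the data have a cluster or nested structure [7], [9].
- The second evaluates each sampled loss at two points, as in SVRG [10], Katyusha [11] and their extensions to noisy gradients [12]. The rounds analyzed in [1] provide only one evaluation per UE.
- The third keeps the model fixed until every UE has reported, as in Malenia SGD [13]. It uses constant memory, but its accelerated form takes $\tilde O((N/K)\sqrt\kappa)$ rounds.

The lower bounds for finite sums [14] and for intermittent communication [15] place no limit on memory. Other work examines access to user indices [16] and reuse of samples [17]. The memory lower bound of [18] counts bits as a function of the dimension, for a single nonsmooth function. To our knowledge, the dependence of the round complexity on the size of the gradient table has not been determined.

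We study this dependence in the setting of [1]. Let $\delta^2$ bound the gradient variance, let $\varepsilon$ be the target error, and put

$$\tau=\frac NK,\qquad S=\max\{1,K_S\},\qquad \nu=\frac{\delta^2}{\mu\varepsilon},\qquad \Lambda(k)=\sqrt{\frac\kappa k}+\min\Big\{\sqrt\kappa,\frac\nu k\Big\}.\tag{1}$$

For smooth, strongly convex, equally weighted losses and uniform UE selection, we prove the following.

1) We give an algorithm that stores $m$ vectors, where $32\le m\le N$, and keeps no state at the UEs. For $K_S\le\sqrt N$ it needs
$$\tilde O\big(\tau+\tau\Lambda(m)+\Lambda(S)\big)+O(\nu/K)$$
rounds. Neither $\Phi$ nor $G$ appears.

2) For $K\le N/2$ and $\kappa\ge256$, we prove a lower bound that matches up to logarithmic factors. It covers all methods that use one gradient per selected UE and store at most $m$ linear combinations of gradients between rounds. It holds in the worst case over heterogeneity and dimension.

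3) These results identify when split training helps such methods. If $m\le\tau^2$, federated training alone is already optimal up to logarithmic factors.

Section II defines the model. Section III presents the algorithm and its guarantee, Section IV gives the lower bound, and Section V concludes. The proofs are in the appendices.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Problem Formulation

UE $n$ has a loss $L_n:\mathbb R^d\to\mathbb R$. The BS seeks a minimizer $\omega^*$ of

$$L(\omega)=\frac1N\sum_{n=1}^NL_n(\omega),\qquad L^*=L(\omega^*).$$

Training starts at the origin, and $L(0)-L^*\le\Delta$. A *query* to UE $n$ at $\omega$ returns a stochastic gradient $g_n(\omega)$, called the *answer*.

### B. Federated and Split Training

In round $t$, a set $\mathcal K_t$ of $K$ UEs is selected. The BS assigns at most $K_S$ of them to split training and the rest to federated training. Each selected UE is queried at most once.

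Federated UEs are queried at points chosen at the start of the round. Split UEs are queried in an order chosen by the BS, at points that may depend on the earlier answers of that round. This is the gradient model underlying equations (9) and (10) of [1].

### C. Memory Model

**Definition 1.** An *$m$-vector method* maintains subspaces $V_0=\{0\},V_1,V_2,\dots$ of dimension at most $m$, subject to these rules.

- In round $t$, federated queries lie in $V_{t-1}$.
- A split query lies in the span of $V_{t-1}$ and the earlier answers of round $t$.
- $V_t$ lies in the span of $V_{t-1}$ and all answers of round $t$.
- The output after $T$ rounds lies in $V_T$.

Choices may be randomized and may depend arbitrarily on the past and on $\mathcal K_t$. They may not depend on future selections or future noise.

Scalar memory is unlimited, as is memory within a round. Vectors stored at UEs count toward $m$. HSFL is a $1$-vector method, while methods with a full gradient table store at least $N$ vectors.

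## III. THE CACHED HSFL ALGORITHM

The BS stores gradients of a random subset of UEs at a reference point. When one of these UEs is selected again, a single query yields a gradient difference. We use two such caches, one for federated training and one for split training. The update combines the negative momentum of [11], nested variance reduction [19] and the double proximal step of gradient sliding [20].

Throughout, $\bar S=\min\{S,\lfloor\sqrt N\rfloor\}$.

### A. Learning Procedure

*1) Tickets:* In each round the BS orders $\mathcal K_t$ at random and generates $K$ *tickets*. Suppose that the previous tickets of the round name $a$ distinct UEs. With probability $a/N$, the next ticket names one of these, chosen uniformly. Otherwise it names the next UE in the random order.

The tickets are thus independent and uniform on all $N$ UEs, and they name only selected UEs. Each operation below starts in a new round.

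*2) Caches:* To build a *cache of size $q$ at $v$*, the BS takes the set $Q$ of the first $q$ distinct UEs named by tickets. It queries them at $v$ and stores the answers.

Let $U\subseteq Q$ be the set of UEs sampled from this cache so far. To obtain the next sample, the BS reads tickets until it accepts one. It always accepts a ticket in $Q\setminus U$, accepts a ticket in $U$ with probability $(q-|U|)/(N-|U|)$, and rejects all others. At most $q/2$ samples are taken from a cache, in one of two ways.

- A *federated draw* queries all its samples at one point. A UE accepted several times in a round is queried once, and its answer is counted with multiplicity.
- A *split draw* queries its samples sequentially, moving to the next round after $\bar S$ queries. If an accepted UE belongs to the set $\mathcal C$ already queried in the current round, the BS abandons that round. It waits for the first later ticket in $\mathcal C$, uses that UE as the sample, and resumes in the following round.

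When $K_S=0$, a split draw makes at most one query per round, which a federated UE can answer.

*3) Model Update:* The state consists of vectors $x,y,z$. Given integers $R,s\ge1$ and $\theta\in(0,1/2]$, one iteration sets $w=(1-1/R)x+y/R$ and $z^0=z$. For $j=1,\dots,s$ it computes

$$u_j=(1-\theta)w+\theta z^{j-1},\qquad z^j=\frac{sz^{j-1}+z-(\theta/\mu)\hat g_j}{s+1},\tag{2}$$

where $\hat g_j$ estimates $\nabla L(u_j)$. With $\bar z=\frac1s\sum_{j=1}^sz^j$, the new vectors are

$$x^+=(1-\theta)w+\theta\bar z,\qquad z^+=\tfrac12(z^s+\bar z).\tag{3}$$

*4) Gradient Estimates:* Let $q=2\lfloor m/8\rfloor$. To *renew the anchor*, the BS waits until every UE $n$ has returned one answer $c_n$ at $y$. It accumulates $\bar c=\frac1N\sum_nc_n$, and keeps the answers of the first $q$ distinct UEs named by tickets as the *main cache*. A federated draw $n_1,\dots,n_b$ from this cache gives

$$\hat g(v)=\bar c+\frac1b\sum_{i=1}^b\big(g_{n_i}(v)-c_{n_i}\big).\tag{4}$$

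The algorithm uses the first of the following modes whose condition holds. Each mode specifies an effective batch size $b_e$.

- **Waiting mode** ($\nu\ge m\sqrt\kappa$). Set $s=R=1$ and $b_e=N\lceil\log N\rceil$. The estimate $\hat g_1$ averages $\lceil\log N\rceil$ answers at $u_1$ from every UE.

- **Federated mode** ($\nu\ge\bar S\sqrt\kappa$). Set $s=1$, $b=b_e=\lceil q/(2\tau)\rceil$ and $\hat g_1=\hat g(u_1)$.

- **Hybrid mode** (otherwise). Set
$$q'=\min\{q,2\lceil\bar S\tau\rceil\},\quad h=\max\Big\{1,\frac{q'}K,\frac\tau{q'}\Big\},\quad b=\Big\lceil\frac{qh}{2\tau}\Big\rceil,\quad s=b_e=\Big\lceil\frac{q'h}{2\tau}\Big\rceil.$$
In each iteration, compute $\hat g(w)$ and build a new *second cache* of size $q'$ at $w$, with answers $c'_n$. A split draw $n_1,\dots,n_s$ from it gives
$$\hat g_j=\hat g(w)+g_{n_j}(u_j)-c'_{n_j}.$$

In the last two modes, set $R=\lfloor q/(2b)\rfloor$. The numbers $q,q'$ are even, and $h\le\tau$ in hybrid mode. Hence $s\le b\le q/2$, and $s\le q'/2$ in hybrid mode. Finally, set

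$$\frac1\theta=\max\Big\{2,\ 4\sqrt{\frac\kappa s},\ 4\sqrt{\frac{\kappa R}b},\ \frac{16\nu}{b_e}\Big\},\qquad M=\lceil32/\theta\rceil.\tag{5}$$

The third entry of the maximum is omitted in waiting mode.

### B. The Complete Algorithm

Algorithm 1 runs in stages, and each stage halves the error bound.

> **Algorithm 1: Cached HSFL**
>
> 1. Set $\omega=0$ and $I=\lceil\log_2(\Delta/\varepsilon)\rceil$.
> 2. For each stage $i=1,\dots,I$:
>    - Choose the mode and parameters with $\varepsilon_i=2^{I-i}\varepsilon$ in place of $\varepsilon$. Set $x_0=y=z=\omega$.
>    - For $k=0,\dots,M-1$:
>      - If $R$ divides $k$ and $k>0$, set $y$ to the mean of $x_{k-R+1},\dots,x_k$.
>      - If $R$ divides $k$, renew the anchor, except in waiting mode.
>      - Compute $x_{k+1}$ and the new $z$ by (2) and (3).
>    - Set $\omega$ to the mean of $x_1,\dots,x_M$. If the stage does not finish within eight times its expected number of rounds, stop it and leave $\omega$ unchanged.
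> 3. Output $\omega$.

### C. Convergence Analysis

*1) Assumptions:* We use Assumptions 1, 2, 3 and 5 of [1], with a common variance bound. Its bounded-gradient assumption is not needed.

**Assumption 1.** Each $L_n$ is $\ell$-smooth.

**Assumption 2.** Each $L_n$ is $\mu$-strongly convex. We write $\kappa=\ell/\mu$.

**Assumption 3.** Each answer $g_n(\omega)$ uses fresh randomness, has mean $\nabla L_n(\omega)$, and satisfies $\mathbb E\|g_n(\omega)-\nabla L_n(\omega)\|^2\le\delta^2$.

**Assumption 4.** The UEs have equal weights. Each $\mathcal K_t$ is a uniformly random $K$-subset, independent of the past.

*2) Convergence Result:* The algorithm is given $\ell,\mu,\delta,\Delta$ and $\varepsilon$.

**Theorem 1.** *Let Assumptions 1–4 hold, with $32\le m\le N$ and $0<\varepsilon\le\Delta/2$. Algorithm 1 is an $m$-vector method. Its output satisfies $\mathbb E L(\omega)-L^*\le\varepsilon$, and it uses at most*

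$$C\big[\tau+\tau\Lambda(m)+\Lambda(\bar S)\big]\log N\,\log\frac\Delta\varepsilon+\frac{C\delta^2}{\mu K\varepsilon}\tag{6}$$

*rounds, where $C$ is an absolute constant.*

*Proof.* See Appendix A.

Since $\Lambda\le2\sqrt\kappa$, the first term of (6) grows only logarithmically as $\varepsilon\to0$. For $\delta>0$ and large $T$, the error is therefore $O(\delta^2/(\mu KT))$. This replaces the leading term $\kappa W/(\mu T)$ of [1] by one free of $\kappa$, $\Phi$ and $G$. With exact gradients, convergence is linear.

## IV. LOWER BOUND

### A. Main Result

**Theorem 2.** *Let $K\le N/2$, $\kappa\ge256$, $1\le m\le N$ and $0<\varepsilon\le\Delta/16$. Suppose that an $m$-vector method has expected error at most $\varepsilon$ after $T$ rounds on every problem, in every dimension, that satisfies Assumptions 1–4 and $L(0)-L^*\le\Delta$. Then, for an absolute constant $c>0$,*

$$T\ge c\Big[\Big(\tau+\tau\sqrt{\frac\kappa m}+\sqrt{\frac\kappa S}\Big)\log\frac\Delta\varepsilon+\tau\min\Big\{\sqrt\kappa,\frac\nu m\Big\}+\min\Big\{\sqrt\kappa,\frac\nu S\Big\}+\frac\nu K\Big].\tag{7}$$

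*Proof.* See Appendix B.

The proof adds a large UE-specific offset to each gradient. The offsets sum to zero, so they do not change $L$. However, an answer cannot be used to make further progress until its offset has been cancelled. With $m$ stored vectors, only $O(m)$ answers in expectation can be freed of their offsets within a window of $\tau/2$ rounds.

### B. Consequences

For parameters allowed by both theorems and $K_S\le\sqrt N$, the bounds (6) and (7) differ by a factor $O(\log N\log(\Delta/\varepsilon))$. When $\delta=0$, they differ by $O(\log N)$. The same function $\Lambda$ describes both resources: memory acts over $\tau$ rounds as split training acts over one round.

*1) Memory:* Let $\delta=0$, $K\le\sqrt N$ and $\kappa\ge N$. The complexity is then $\tilde\Theta(\tau\sqrt{\kappa/m})$. Up to logarithms, this improves on waiting for all UEs by a factor $\sqrt m$. By (7), attaining $O(\sqrt{N\kappa}\,K^{-1}\log(\Delta/\varepsilon))$ rounds requires $m=\Omega(N)$.

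*2) Split Training:* If $m\le\tau^2$, then $\Lambda(1)\le2\sqrt\kappa\le2\tau\Lambda(m)$. Algorithm 1 with no split UEs then matches (7) up to logarithms for every $K_S$. If instead $\tau^2<m\le\kappa$, $\delta=0$ and $1\le K_S\le\sqrt N$, split training reduces the complexity by a factor $\tilde\Theta(\min\{\sqrt{K_S},\sqrt m/\tau\})$.

## V. CONCLUSION

For smooth, strongly convex losses under uniform selection, we determined the worst-case round complexity of $m$-vector HSFL methods up to logarithmic factors. The characterization holds at every noise level when $32\le m\le N$, $K\le N/2$, $K_S\le\sqrt N$ and $\kappa\ge256$.

The lower bound uses high-dimensional, strongly heterogeneous losses. It does not cover coordinate-wise operations such as quantization. It also relies on one gradient per selected UE, since two evaluations permit methods such as [11], which need no table. We do not settle the general case $K_S>\sqrt N$.

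## APPENDIX A: PROOF OF THEOREM 1

The *history* consists of the accepted samples, their rounds and the answers used. It includes all $N$ values $c_n$ from each anchor renewal. For each second cache, we complete the table $(c'_n)$ with fictitious independent answers for UEs outside the cache, and include the whole table. Each table is then independent of its cache set. The history does not include the cache sets or the rejected tickets.

**Lemma 1.** *Consider a cache of size $q\le N/2$ from which at most $q/2$ samples are taken. Given the history, each sample is uniform on all $N$ UEs. The expected number of rounds is*

- *$O(1+q/K)$ to build the cache,*
- *$O(1+b\tau/q)$ for a federated draw of size $b$, and*
- *$O(1+s\tau/q+s/\bar S)$ for a split draw of size $s$.*

*Proof.* While the cache is being built, each ticket names a new UE with probability at least $1/2$. This gives the first bound.

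Condition on $Q$ and the past, and let $a=|U|$. A ticket is accepted with probability

$$\frac{q-a}N+\frac aN\cdot\frac{q-a}{N-a}=\frac{q-a}{N-a}\ge\frac q{2N}.$$

The accepted UE equals each member of $U$ with probability $1/N$, and is otherwise uniform on $Q\setminus U$. The acceptance probability depends on $Q$ only through its size.

By induction, given the history, $Q\setminus U$ remains a uniform subset of size $q-a$ of the complement of $U$. The sample is therefore uniform on all UEs. Each sample needs at most $2N/q$ tickets in expectation, which gives the second bound.

In a split draw, a sample that falls in $\mathcal C$ is uniform on $\mathcal C$. So is its replacement, and the law of the sample is unchanged. This event has probability $|\mathcal C|/N$ and costs at most $2+\tau/|\mathcal C|$ rounds in expectation. The added cost per sample is thus at most $2\bar S/N+1/K\le3/\bar S$. At most $s/\bar S$ further rounds end because the limit of $\bar S$ queries is reached. ∎

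Write

$$e(v)=L(v)-L^*,\qquad \mathcal V(u,v)=\frac1N\sum_n\|\nabla L_n(u)-\nabla L_n(v)\|^2.$$

The standard inequality for smooth convex functions, averaged over $n$, gives

$$L(u)\ge L(v)+\langle\nabla L(v),u-v\rangle+\frac{\mathcal V(u,v)}{2\ell}.\tag{8}$$

Until the last paragraph of this appendix, we consider one stage without its time limit. The symbols $\varepsilon$ and $\nu$ refer to that stage.

**Lemma 2.** *In each iteration, $\hat g_j=\nabla L(u_j)+\xi+\chi_j$. Here $\xi$ has mean zero given the history at the start of the iteration, and $\chi_j$ has mean zero given the history before step $j$. Moreover,*

$$\mathcal E:=\mathbb E\|\xi\|^2+\frac1{s^2}\sum_j\mathbb E\|\chi_j\|^2\le\frac4b\,\mathbb E\mathcal V(y,w)+\frac4{s^2}\sum_j\mathbb E\mathcal V(w,u_j)+\frac{8\delta^2}{b_e}.$$

*In waiting mode only the last term is needed.*

*Proof.* In waiting mode, take $\xi=0$. The estimate averages $b_e$ independent errors.

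By Lemma 1, the estimate (4) is conditionally unbiased at any point $v$ determined by the history. Its sampling error has second moment at most

$$\frac1{bN}\sum_n\mathbb E\|\nabla L_n(v)-c_n\|^2\le\frac{2\mathbb E\mathcal V(y,v)+2\delta^2}b.$$

Two samples share an answer only if they name the same UE. The fresh gradient noise therefore contributes at most $\delta^2(b+b^2/N)/b^2\le2\delta^2/b$, and it is uncorrelated with the sampling error. Hence

$$\mathbb E\|\hat g(v)-\nabla L(v)\|^2\le\frac{2\mathbb E\mathcal V(y,v)+4\delta^2}b.\tag{9}$$

In federated mode, take $\xi=0$ and use $\mathcal V(y,u_1)\le2\mathcal V(y,w)+2\mathcal V(w,u_1)$.

In hybrid mode, let $\bar c'=\frac1N\sum_nc'_n$ and take

$$\xi=\hat g(w)-\bar c',\qquad \chi_j=g_{n_j}(u_j)-c'_{n_j}-\big(\nabla L(u_j)-\bar c'\big).$$

The vectors $\hat g(w)$ and $\bar c'$ are conditionally independent, and both have mean $\nabla L(w)$. So $\xi$ is centered, and $\mathbb E\|\xi\|^2$ is at most the right side of (9) at $v=w$, plus $\delta^2/N$.

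By Lemma 1, $\chi_j$ is centered and $\mathbb E\|\chi_j\|^2\le2\mathbb E\mathcal V(w,u_j)+3\delta^2$. The claim follows from $b_e=s\le b\le N$. ∎

**Lemma 3.** *Each iteration satisfies*

$$\mathbb E\big[e(x^+)+\mu\|z^+-\omega^*\|^2\big]\le\mathbb E\Big[(1-\theta)\Big(\big(1-\tfrac1R\big)e(x)+\tfrac1Re(y)\Big)+\mu\|z-\omega^*\|^2\Big]+\frac{\theta\varepsilon}2.$$

*Proof.* Put $d_j=z^j-z^{j-1}$. Apply smoothness at $u_j$, then (8) to the pair $(w,u_j)$, and convexity to the pair $(\omega^*,u_j)$. Since $\theta\le1/2$,

$$e\big((1-\theta)w+\theta z^j\big)\le(1-\theta)e(w)-\frac{\mathcal V(w,u_j)}{4\ell}+\theta\langle\nabla L(u_j),z^j-\omega^*\rangle+\frac{\ell\theta^2}2\|d_j\|^2.\tag{10}$$

By convexity, $e(x^+)$ is at most the average over $j$ of the left side.

Equation (2) says that $\theta\hat g_j=\mu s(z^{j-1}-z^j)+\mu(z-z^j)$. Take the inner product with $z^j-\omega^*$ and use $2\langle a-b,b\rangle=\|a\|^2-\|b\|^2-\|a-b\|^2$. Averaging over $j$, telescoping, and using convexity of the squared norm give

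$$\frac\theta s\sum_j\langle\hat g_j,z^j-\omega^*\rangle\le\mu\|z-\omega^*\|^2-\mu\|z^+-\omega^*\|^2-\frac\mu2\sum_j\|d_j\|^2-\frac\mu2\|\bar z-z\|^2.\tag{11}$$

The terms $\langle\xi,z-\omega^*\rangle$ and $\langle\chi_j,z^{j-1}-\omega^*\rangle$ have mean zero. The remaining error terms satisfy

$$-\theta\langle\xi,\bar z-z\rangle\le\frac{\theta^2\|\xi\|^2}{2\mu}+\frac\mu2\|\bar z-z\|^2,\qquad-\frac\theta s\langle\chi_j,d_j\rangle\le\frac{\theta^2\|\chi_j\|^2}{\mu s^2}+\frac\mu4\|d_j\|^2.$$

Also, $\ell\theta^2/(2s)\le\mu/4$ by (5). Combining these bounds with (10) and (11), we get

$$\mathbb E\big[e(x^+)+\mu\|z^+-\omega^*\|^2\big]\le\mathbb E\Big[(1-\theta)e(w)+\mu\|z-\omega^*\|^2-\sum_j\frac{\mathcal V(w,u_j)}{4\ell s}\Big]+\frac{\theta^2}\mu\mathcal E.$$

Applying (8) at $v=w$ to $x$ and $y$ gives

$$e(w)\le\big(1-\tfrac1R\big)e(x)+\tfrac1Re(y)-\frac{\mathcal V(y,w)}{2\ell R}.$$

Now insert Lemma 2. By (5),

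$$\frac{4\theta^2}{\mu b}\le\frac1{4\ell R},\qquad\frac{4\theta^2}{\mu s^2}\le\frac1{4\ell s},\qquad\frac{8\theta^2\delta^2}{\mu b_e}\le\frac{\theta\varepsilon}2,$$

where the first inequality is not needed in waiting mode. The negative $\mathcal V$ terms absorb the positive ones. ∎

*Error of a stage.* Let $y_k$ be the value of $y$ in iteration $k$. By convexity and the rule for updating $y$,

$$\sum_{k=0}^{M-1}\Big[\big(1-\tfrac1R\big)e(x_k)+\tfrac1Re(y_k)\Big]\le2e(x_0)+\sum_{k=1}^Me(x_k).$$

Sum Lemma 3 and use $\mu\|x_0-\omega^*\|^2\le2e(x_0)$. The mean of $x_1,\dots,x_M$ then has expected error at most

$$\frac{4\,\mathbb Ee(x_0)}{\theta M}+\frac\varepsilon2\le\frac{\mathbb Ee(x_0)}8+\frac\varepsilon2.\tag{12}$$

*Duration of a stage.* The probability that a given UE is selected fewer than $r$ times in $t$ rounds is at most $2^r(1-1/(2\tau))^t$. By a union bound, an iteration in waiting mode takes $O(\tau\log N)$ rounds in expectation. Since $M=O(\sqrt\kappa+\nu/b_e)$, this mode costs

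$$O(\tau\sqrt\kappa\log N+\nu/K).$$

For the other modes, extend the definition of $h$ by setting $h=b\tau/q$ in federated mode. In both modes $b=\Theta(qh/\tau)$. In hybrid mode we also have $s=\Theta(q'h/\tau)$ and $q'\le4\bar S\tau$. Lemma 1 therefore shows that an iteration takes $O(h)$ rounds in expectation.

There are at most $1+4Mb/q$ anchor renewals, each taking $O(\tau\log N)$ rounds in expectation. The stage thus costs $O((\tau+Mh)\log N)$.

In federated mode, $h\le1/2+\tau/q$, so (5) gives

$$Mh=O\big(\sqrt\kappa+\tau\sqrt{\kappa/q}+\tau\nu/q\big).$$

In hybrid mode, (5) gives

$$Mh=O\big(h+\sqrt{\kappa h\tau/q'}+\tau\sqrt{\kappa/q}+\nu\tau/q'\big).$$

Here $h\le\tau$ and $\tau/q'\le1/\bar S+\tau/q$. Moreover,

$$\frac{h\tau}{q'}=\max\Big\{\frac\tau{q'},\frac{\tau^2}N,\frac{\tau^2}{q'^2}\Big\}=O\Big(\frac1{\bar S}+\frac{\tau^2}q\Big).$$

Since $q=\Theta(m)$, the conditions defining the modes show that the expected duration is in every case

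$$O\big([\tau+\tau\Lambda(m)+\Lambda(\bar S)]\log N+\nu/K\big).\tag{13}$$

*Memory.* Between rounds, the two caches hold at most $m/2$ vectors. At most eleven other vectors are needed: $\omega,x,y,z,w,z^j$, accumulators for $\bar c$ and the current gradient estimate, and running sums for $\bar z$, the next $y$ and the stage output. All are linear combinations of answers, so Algorithm 1 is an $m$-vector method.

*All stages.* The duration of a stage is independent of its starting point. By Markov's inequality, the time limit is exceeded with probability at most $1/8$. With (12), stage $i$ therefore has expected error at most $\mathbb Ee(x_0)/4+\varepsilon_i/2$. By induction this is at most $\varepsilon_i$. The values of $\nu$ double from stage to stage, so summing eight times (13) proves (6). ∎

## APPENDIX B: PROOF OF THEOREM 2

We use a direct sum of hard functions, as in [14]. Each is a smoothed maximum of affine functions in the style of [21], [22], with an additional barrier in the spirit of the wall function of [23]. Hiding progress through random gradients follows [15]. The offsets and the window argument in Lemma 5 are the parts specific to memory. That argument uses a leverage-score averaging step as in [24].

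Apart from the symbols in (1) and Section II and the problem constants, notation is local to this appendix.

### A. One Hard Function

Fix $\lambda\ge64\mu$, and set

$$\gamma=4\sqrt{\mu/\lambda}\le\tfrac12,\qquad\rho_k=(1-\gamma)^{(k-1)/2},\qquad\beta_k=\frac{\gamma\rho_k^2}{8\mu}.$$

Choose an integer $D>KT$ with $\rho_D^2\le\gamma/16$. In $\mathbb R^D$, define

$$\bar v=\frac\gamma4\sum_{i\le D}\rho_ie_i,\qquad v_k=\frac\gamma4\sum_{i<k}\rho_ie_i+\rho_ke_k,\qquad f_k(x)=\beta_k-\langle v_k,x\rangle.$$

These satisfy

$$\gamma\beta_k=\frac{2\rho_k^2}\lambda,\qquad\sum_{i\ge k}\bar v_i^2\le\frac{\gamma\rho_k^2}{16}.\tag{14}$$

Put $\eta=1/\mu+1/\lambda$, $B=\eta\|\bar v\|^2/2$ and $\Gamma=\beta_1+2B+1/\lambda$. With a second vector argument $\sigma$, let

$$H(x,\sigma)=\max\{f_1(x),\dots,f_D(x),\|\sigma\|-2B\},$$

$$\psi(x,\sigma)=\min_{x',\sigma'}\Big\{H(x',\sigma')+\frac\lambda2\|x-x'\|^2+\frac\lambda2\|\sigma-\sigma'\|^2\Big\}.$$

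The Moreau envelope $\psi$ is convex and $\lambda$-smooth. Its gradient is $\lambda(x-x',\sigma-\sigma')\in\partial H(x',\sigma')$, where $(x',\sigma')$ is the minimizer. Consequently,

$$\nabla_x\psi=-\sum_kt_kv_k,\qquad x'=x+\frac1\lambda\sum_kt_kv_k,\qquad\|\sigma-\sigma'\|\le\frac1\lambda.\tag{15}$$

Here $t_k\ge0$ and $\sum_kt_k\le1$, and $t_k>0$ only if $f_k(x')=H(x',\sigma')$. In particular, $|(\nabla_x\psi)_k|\le\rho_k$ and $\|\nabla\psi\|^2\le2$. By rotational symmetry, $\nabla_\sigma\psi$ is a multiple of $\sigma$.

**Lemma 4.** *Let $\varphi(x,\sigma)=\frac\mu2\|x\|^2+\psi(x,\sigma)$.*

*(a) If $x_i=0$ for all $i>k$ and $|x_k|\le\rho_k\|\sigma\|/(2\lambda\Gamma)$, then $(\nabla_x\psi(x,\sigma))_i=0$ for all $i>k$.*

*(b) We have $\varphi(0,0)\le\beta_1$, $\varphi\ge-\beta_1$ everywhere, and $\varphi(\bar v/\mu,0)\le-B$. If $x_k=0$, then $\varphi(x,\sigma)\ge-B+\frac78\beta_k$.*

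*Proof.* (a) Suppose that $t_j>0$ for some $j>k$, and write $H'=H(x',\sigma')=f_j(x')$. By (15), $x'_i\ge0$ for $i>k$.

Let $p_i=-\frac\gamma4\sum_{r<i}\rho_rx'_r$. Then $p_1=0$ and

$$p_{i+1}=\big(1-\tfrac\gamma4\big)p_i+\tfrac\gamma4\big(f_i(x')-\beta_i\big)\le\big(1-\tfrac\gamma4\big)p_i+\tfrac\gamma4H'.$$

Hence $H'-p_j\ge(1-\gamma/4)^{j-1}H'$. On the other hand,

$$H'-p_j=\beta_j-\rho_jx'_j\le(1-\gamma)^{j-1}\beta_1.$$

Thus $H'\le\beta_1$. Since $\|\sigma'\|-2B\le H'$, we get $\|\sigma\|\le\Gamma$. The hypothesis and (15) now give $x'_k\le3\rho_k/(2\lambda)$. By (14),

$$f_k(x')-f_j(x')\ge\gamma\beta_k-\big(1-\tfrac\gamma4\big)\rho_kx'_k\ge\frac{\rho_k^2}{2\lambda}>0.$$

This contradicts $f_j(x')=H'$.

(b) First, $\varphi(0,0)\le H(0,0)=\beta_1$. Since $H\ge f_k$,

$$\varphi(x,\sigma)\ge\frac\mu2\|x\|^2+\beta_k-\langle v_k,x\rangle-\frac{\|v_k\|^2}{2\lambda}.$$

Taking $k=D$ and minimizing over $x$ gives $\varphi\ge-\eta\|v_D\|^2/2\ge-\beta_1$. Minimizing instead over $x$ with $x_k=0$ gives

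$$\varphi\ge\beta_k-B-\frac{\rho_k^2}{2\lambda}\ge-B+\tfrac78\beta_k.$$

Finally, (14) shows that for every $k$,

$$f_k(\eta\bar v)\le\beta_k-2B-\tfrac3{16}\eta\gamma\rho_k^2\le-2B.$$

Choosing $(x',\sigma')=(\eta\bar v,0)$ in the definition of $\psi$ gives $\varphi(\bar v/\mu,0)\le B-2B=-B$. ∎

### B. The Hard Problems

Fix an integer $J\ge1$. The model is

$$\omega=(x^1,\dots,x^J,\pi_0,\dots,\pi_D),\qquad x^j\in\mathbb R^D,\quad\pi_i\in\mathbb R^N.$$

We call $x^j$ the $j$th *chain*. Define

$$A\pi=\frac{(\pi_{i-1}-\pi_i)_{i=1}^D}{2\sqrt J},\qquad\psi_j(\omega)=\psi(x^j,A\pi),\qquad\zeta=8\lambda\Gamma N(JD)^{3/2}.$$

Since $\|A\|^2\le1/J$, each $\psi_j$ and the sum $\sum_j\psi_j$ are $\lambda$-smooth. The local losses are

$$L_n(\omega)=\frac\mu2\|\omega\|^2+\zeta\langle e_n-\mathbf 1/N,\pi_0\rangle+\Psi_n(\omega),$$

with one of two choices of $\Psi_n$.

- **Exact problem.** Let $J\le\min\{N,\kappa/256\}$ and $\lambda=\ell/(4J)$. Partition the UEs into $J$ groups of sizes $N_j\ge N/(2J)$. For $n$ in group $j$, set $\Psi_n=(N/N_j)\psi_j$. Gradients are exact.
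- **Noisy problem.** Let $\lambda=\ell/2$ and $\Psi_n=\sum_j\psi_j$. Each answer replaces $\nabla\Psi_n$ by $J\nabla\psi_j$, for a fresh uniform $j$. Its variance is at most $2J^2$, and is zero if $J=1$.

Both problems satisfy Assumptions 1 and 2, and

$$L(\omega)=\sum_j\varphi(x^j,A\pi)+\frac\mu2\|\pi\|^2.$$

Subtract $\mu\omega$ from the answer to each query $\omega$. This changes none of the spans in Definition 1, so we work with these reduced answers. Each involves a single $\psi_j$, and we say that it is *on chain $j$*. Its $k$th coordinate in that chain has absolute value at most $2J\rho_k$.

The *level* of an answer is the index of its last nonzero coordinate in its chain, or zero if there is none. The level of a chain is the largest level of the answers on it so far, initially zero. Let $Z$ be the sum of the chain levels after $T$ rounds.

**Lemma 5.** *For every $m$-vector method,*

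$$Z\le T\min\{K,J+S\},\qquad\mathbb EZ\le(1+4T/\tau)(J+8m).$$

*Proof.* By Lemma 4(a) with $x_k=0$, an answer raises the level of its chain by at most one. The federated answers of a round together raise each chain by at most one. This proves the first bound.

For the second, divide time into windows of $\lfloor\tau/2\rfloor\ge\tau/4$ rounds, the last possibly shorter. Fix a window. It contains at most $N/2$ selections.

*Step 1: Few selections are marked.* Let $P(\omega)=\sum_{i=0}^D\pi_i\in\mathbb R^N$, and put

$$U_r=P(V_r)+\operatorname{span}\{\mathbf 1\},\qquad\dim U_r\le m+1.$$

Let $F_r$ be the set of UEs that are not selected from round $r$ through the end of the window. Then $|F_r|\ge N/2$.

Call the selection of $n$ in round $r$ *exposed* if some $c\in U_{r-1}$ satisfies $|c_n|>\|c_{F_r}\|$, where $c_{F_r}$ is the restriction of $c$ to $F_r$. Call a selection *marked* if it is exposed, or if the next selection of the same UE in the window is exposed.

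Condition on everything before round $r$, and choose $n$ uniformly from $\mathcal K_r$. The law of $(n,F_r)$ is invariant under relabeling the UEs. Hence, given $E=F_r\cup\{n\}$, the UE $n$ is uniform on $E$.

Let $\Pi$ be the orthogonal projector in $\mathbb R^E$ onto the restriction of $U_{r-1}$. Every $c\in U_{r-1}$ satisfies $c_n^2\le\Pi_{nn}\|c_E\|^2$, so exposure implies $\Pi_{nn}>1/2$. Since $\operatorname{tr}\Pi\le m+1$, exposure has probability at most $4(m+1)/N$.

The window therefore has at most $2(m+1)$ exposed selections in expectation. It has at most $4(m+1)\le8m$ marked selections in expectation.

*Step 2: Unmarked answers have small coefficients.* Let $\omega$ be a query in round $t$ of the window. By Definition 1, it is the sum of a vector $w_{t-1}\in V_{t-1}$ and a linear combination of earlier answers from round $t$. Decompose $w_{t-1}$ in the same way, and continue to the start of the window. This gives vectors $w_r\in V_r$ and a coefficient $\alpha_{r,n}$ for the answer of UE $n$ in round $r$. Set $\alpha_{r,n}=0$ if there is no such answer before the query.

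The blocks of any vector in the range of $A^\top$ sum to zero. Hence $P$ maps every answer of UE $n$ to $\zeta(e_n-\mathbf 1/N)$. Define

$$c^t=P(\omega)/\zeta,\qquad c^{r-1}=c^r-\sum_n\alpha_{r,n}e_n.$$

Then $c^{r-1}$ differs from $P(w_{r-1})/\zeta$ by a multiple of $\mathbf 1$, so $c^{r-1}\in U_{r-1}$. Also, $c^{r-1}$ agrees with $c^t$ on $F_r$.

Suppose that the selection $(r,n)$, with $r\le t$, is unmarked. It is not exposed, so $|c^{r-1}_n|\le\|c^t\|$. If $n$ is not selected again by round $t$, then $c^r_n=c^t_n$. Otherwise its next selection, in round $r'$, is not exposed, and $|c^r_n|=|c^{r'-1}_n|\le\|c^t\|$. In both cases,

$$|\alpha_{r,n}|\le2\|P(\omega)\|/\zeta.\tag{16}$$

*Step 3: The barrier controls $P(\omega)$.* The $\pi$-part of an answer is an offset in block $0$ plus a multiple of $A^\top A\pi$. Each answer therefore extends the set of blocks reached by at most one. Since $D>KT$, every query has $\pi_D=0$. It follows that

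$$\|P(\omega)\|\le D\sum_{i=1}^D\|\pi_{i-1}-\pi_i\|\le2\sqrt J\,D^{3/2}\|A\pi\|.\tag{17}$$

*Step 4: Progress in the window.* Let $k_j$ be the level of chain $j$ at the start of the window. Consider an answer on chain $j$ that is preceded in the window by $u$ marked answers on that chain. We show by induction that its level is at most $k=k_j+u+1$.

By the induction hypothesis, earlier marked answers on this chain have level at most $k-1$, and earlier unmarked ones have level at most $k$. The query therefore has $x^j_i=0$ for $i>k$. Only unmarked answers from this window contribute to $x^j_k$. By (16), (17) and the choice of $\zeta$,

$$|x^j_k|\le\frac N2\cdot\frac{2\|P(\omega)\|}\zeta\cdot2J\rho_k\le\frac{\rho_k\|A\pi\|}{2\lambda\Gamma}.$$

Lemma 4(a) completes the induction.

The sum of the levels thus grows during the window by at most $J$ plus the number of marked selections. There are at most $1+4T/\tau$ windows, and Step 1 finishes the proof. ∎

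### C. Completion of the Proof

*1) The term $\tau\log(\Delta/\varepsilon)$.* Take $L_1(\omega)=\frac\mu2\|\omega\|^2-N\langle v,\omega\rangle$ with $\|v\|^2=2\mu\Delta$, and $L_n(\omega)=\frac\mu2\|\omega\|^2$ for $n>1$. Gradients are exact.

If UE 1 is never selected, the output is zero and the error is $\Delta$. This has probability $(1-1/\tau)^T\ge e^{-2T/\tau}$. Hence

$$T\ge\frac\tau2\log\frac\Delta\varepsilon\ge\tau.\tag{18}$$

*2) A common inequality.* For the problems of the previous subsection, Lemma 4(b) gives $L(0)-L^*\le2J\beta_1$ and $L^*\le-JB$. The output vanishes in each chain beyond that chain's level. By Lemma 4(b) and Jensen's inequality, its expected error is at least

$$\tfrac78J\beta_1(1-\gamma)^{\mathbb EZ/J}.$$

For $\Delta'\le\Delta$, replace each $L_n(\omega)$ by $a^2L_n(\omega/a)$, and rescale the answers accordingly, where

$$a^2=\frac{\Delta'}{2J\beta_1}=\frac{4\mu\Delta'}{J\gamma}.$$

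This preserves Assumptions 1 and 2 and Lemma 5. It multiplies errors and variances by $a^2$. The initial gap is now at most $\Delta'$, and the expected error is at least $\frac{\Delta'}4\exp(-2\gamma\,\mathbb EZ/J)$. Whenever the rescaled variance is at most $\delta^2$, Lemma 5 and (18) therefore imply

$$T\min\Big\{K,\ J+S,\ \frac{5(J+8m)}\tau\Big\}\ge\frac J{2\gamma}\log\frac{\Delta'}{4\varepsilon}.\tag{19}$$

*3) The square-root terms.* Use the exact problem with $\Delta'=\Delta$. Then $\gamma=8\sqrt{J/\kappa}$ and $\log(\Delta/(4\varepsilon))\ge\frac12\log(\Delta/\varepsilon)$.

If $m\le\kappa/256$, taking $J=m$ in (19) gives $T=\Omega(\tau\sqrt{\kappa/m}\log(\Delta/\varepsilon))$. If $S\le\kappa/256$, taking $J=S$ gives $T=\Omega(\sqrt{\kappa/S}\log(\Delta/\varepsilon))$. When either condition fails, the corresponding bound follows from (18).

*4) The noise terms.* Use the noisy problem with

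$$\Delta'=16\varepsilon,\qquad\gamma=4\sqrt{2/\kappa},\qquad J=\max\{1,\lfloor\gamma\nu/128\rfloor\}.$$

The variance is zero if $J=1$. Otherwise it is at most $2J^2a^2=128J\mu\varepsilon/\gamma\le\delta^2$. In both cases $J/\gamma\ge\nu/256$. The three entries of the minimum in (19) give, respectively,

$$T=\Omega\Big(\frac\nu K\Big),\qquad T=\Omega\Big(\min\Big\{\sqrt\kappa,\frac\nu S\Big\}\Big),\qquad T=\Omega\Big(\tau\min\Big\{\sqrt\kappa,\frac\nu m\Big\}\Big).$$

The same $T$ satisfies all six bounds. Averaging them proves (7). ∎

## REFERENCES

[1] X. Liu, Y. Deng, and T. Mahmoodi, "Wireless distributed learning: A new hybrid split and federated learning approach," *IEEE Trans. Wireless Commun.*, 2023.

[2] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," *ICLR*, 2020.

[3] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," *NeurIPS*, 2024.

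[4] Y. Li and X. Lyu, "Sharp bounds for sequential federated learning on heterogeneous data," *JMLR*, 2025.

[5] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[6] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[7] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," *UAI*, 2022.

[8] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," *SIAM J. Optim.*, 2018.

[9] I. Sokolov, L. Condat, and P. Richtárik, "SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums," arXiv:2606.15832, 2026.

[10] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

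[11] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, 2018.

[12] A. Kulunchakov and J. Mairal, "Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise," *JMLR*, 2020.

[13] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[15] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

[16] Y. Arjevani, "Limitations on variance-reduction and acceleration schemes for finite sums optimization," *NeurIPS*, 2017.

[17] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

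[18] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," *COLT*, 2022.

[19] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[20] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[21] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[22] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022.

[23] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," *NeurIPS*, 2019.

[24] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.
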